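# A short derivation of the replica-symmetric capacity of the Blume-Emery-Griffiths perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The formula of Bollé, Pérez Castillo and Shim for the replica-symmetric capacity of the Blume-Emery-Griffiths perceptron is deduced from one elementary estimate for the Gaussian measure of a wedge. The proof covers every activity $0<a<1$ and every stability $\kappa\ge0$. It also shows that the extremum in the formula exists and has a unique value. The de Almeida-Thouless condition is reduced to a $2\times2$ matrix. As in the original work, all statements concern the replica-symmetric approximation.

## I. Introduction

The Blume-Emery-Griffiths (BEG) perceptron has three-state neurons and two separately normalized coupling vectors. Bollé, Pérez Castillo and Shim [1] introduced it, obtained its Gardner capacity [2] in the replica-symmetric (RS) approximation, and tested the stability of that approximation.

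Their calculation represents the fields and constraints by Fourier integrals and solves saddle-point equations for the conjugate variables. It then assumes that the two overlaps tend to 1 at proportional rates and expands asymptotically. Stability requires a further asymptotic factorization of a quartic polynomial. The later treatment of the diluted model [3] takes the same route, and we know of no shorter one.

For a single coupling vector there are rigorous proofs of Gardner's formula [4, 5] and short cavity derivations [6]. These rely on the convexity of the storage problem. With two spherical constraints convexity is lost in general, and Ref. [1] indeed finds replica symmetry broken for some parameters.

Our aim is a short proof of the result of Ref. [1]. We estimate the RS entropy uniformly over all pairs of overlaps, and the capacity is read off from the sign of the leading term. This needs no conjugate variables, no saddle-point equations and no assumption on the rates at which the overlaps tend to 1.

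Several ingredients are borrowed. The role of distances in the plane of the fields was recognized in Ref. [1], following Gerl, Bauer and Krey [7], and Ref. [8] develops it for general convex constraints. The determinant form of the entropy of the overlaps is standard [9]. Two-sided Gaussian tail bounds are familiar in the one-field case (see, e.g., Ref. [10]). What we add is the uniform estimate for two overlaps and the resulting min-max form of the capacity.

Section II fixes the model and the meaning of the RS approximation. Section III derives the capacity, Section IV treats stability, and Section V concludes. The appendices supply the remaining steps in full.

## II. The BEG perceptron

The inputs $\xi^\mu_j$, $j=1,\dots,N$, and outputs $\xi_0^\mu$, $\mu=1,\dots,p=\alpha N$, are independent. Each equals $\pm1$ with probability $a/2$ each and $0$ with probability $1-a$. The couplings satisfy $\mathbf J\cdot\mathbf J=\mathbf K\cdot\mathbf K=N$ and produce the fields

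$$h=\frac1{\sqrt N}\sum_jJ_j\xi_j,\qquad \theta=\frac1{\sqrt N}\sum_jK_j\xi_j^2 .$$

The response of the perceptron is $\operatorname{sign}(h)\,\Theta(|h|+\theta)$.

We take $0<a<1$ and $\kappa\ge0$, and put

$$x=\Big(\frac h{\sqrt a},\frac{\theta}{\sqrt{a(1-a)}}\Big),\qquad b=\sqrt{1-a},\qquad k=\frac\kappa{\sqrt a}.$$

A pattern with output $\xi$ is stored with stability $\kappa$, in the sense of Ref. [1], when $x\in W_\xi$, where

$$W_{\pm1}=\{\pm x_1\ge k,\ \pm x_1+bx_2\ge k\},\qquad W_0=\{|x_1|+bx_2\le-k\}.\tag{1}$$

These sets are convex wedges with apexes $(\pm k,0)$ and $(0,-k/b)$. Let $\omega>0$ be the smallest of their opening angles.

Let $V$ be the fraction of couplings that store all patterns. Its $n$th moment involves $n$ replicas and the order parameters

$$Q_{\nu\rho}=\frac{\mathbf J^\nu\cdot\mathbf J^\rho}N,\qquad R_{\nu\rho}=\frac{\mathbf K^\nu\cdot\mathbf K^\rho}N,\qquad L^\nu=\frac1{\sqrt N}\sum_jK_j^\nu .$$

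The RS approximation to the entropy $N^{-1}\langle\!\langle\ln V\rangle\!\rangle$ is *defined* by the usual rules [1, 2]:

1. The fields of the replicas are replaced by Gaussian variables with the same means and covariances. At fixed order parameters only the exponential order in $N$ is kept.
2. One sets $Q_{\nu\rho}=q$ and $R_{\nu\rho}=r$ for $\nu\ne\rho$, and $L^\nu=L$.
3. The exponent is divided by $nN$ and continued to $n=0$. It is then minimized over $q,r\in[0,1)$ and maximized over $L$.

## III. Replica symmetric analysis

Let $z$ and $w$ be independent standard Gaussian vectors in the plane. We write $\mathbb E$ for the average over $z$ and the output $\xi$, and set $l=aL/\sqrt{a(1-a)}$. The rules above give (Appendix A) the entropy

$$s(q,r,l)=\frac12\Big[\frac q{1-q}+\ln(1-q)+\frac r{1-r}+\ln(1-r)\Big]+\alpha g,\tag{2}$$

where $g=\mathbb E\ln P(m)$, $m=(\sqrt q\,z_1,\ l+\sqrt r\,z_2)$ and

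$$P(m)=\Pr\nolimits_w\big\{m+(\sqrt{1-q}\,w_1,\sqrt{1-r}\,w_2)\in W_\xi\big\}.\tag{3}$$

The RS capacity is the loading at which the volume collapses:

$$\alpha_{RS}=\sup\Big\{\alpha:\ \sup_l\,\inf_{q,r}\,s(q,r,l)>-\infty\Big\}.$$

It is determined by the cost of moving the Gaussian point $Z=(z_1,\,l+z_2)$ into the required wedge,

$$D(\gamma,l)=\mathbb E\min\{u_1^2+u_2^2/\gamma:\ Z+u\in W_\xi\}.\tag{4}$$

**Theorem 1.** *For $0<a<1$ and $\kappa\ge0$ the RS capacity is*

$$\alpha_{RS}=\sup_l\,\inf_{\gamma>0}\frac{1+1/\gamma}{D(\gamma,l)}=\operatorname*{extr}_{l,\gamma}\frac{1+1/\gamma}{D(\gamma,l)}.\tag{5}$$

*The last expression means that the quotient has a stationary point with $0<\gamma<\infty$ and takes the value $\alpha_{RS}$ at every such point.*

*Proof.* Put $t_1=1/(1-q)$, $t_2=1/(1-r)$, $T=t_1+t_2$ and

$$f(\lambda,l)=\mathbb E\min\{\lambda u_1^2+(1-\lambda)u_2^2:\ Z+u\in W_\xi\},\qquad0<\lambda<1.$$

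The quotient in (5) equals $1/f$ at $\lambda=\gamma/(1+\gamma)$. Comparing a wedge with a half-plane that contains it and with a small sector inside it gives (Appendix B)

$$\Big|\sqrt{-2g}-\sqrt{T f(t_1/T,l)}\Big|\le3+\sqrt{2\ln(4\pi T/\omega)}\qquad\text{for all }q,r,l.\tag{6}$$

Fix $l$. The function $f(\cdot,l)$ is bounded by the mean squared distance from $Z$ to the apex. Since $2s=T-2-\ln(t_1t_2)+2\alpha g$, Eq. (6) shows that $s$ is bounded when $T$ is bounded, and that

$$\frac{2s}T=1-\alpha f(t_1/T,l)+O\Big(\sqrt{\frac{\ln T}{T}}\Big)\tag{7}$$

uniformly in $t_1/T$.

If $\alpha\sup_\lambda f<1$, then $s$ is therefore bounded below. If $\alpha f(\lambda,l)>1$ for some $\lambda$, then $s\to-\infty$ along $t_1=\lambda T$. Hence

$$1/\alpha_{RS}=\inf_l\,\sup_\lambda f(\lambda,l),$$

which is the first equality in (5).

The function $f$ is concave in $\lambda$, being an average of minima of affine functions. It is convex in $l$, because the squared distance to a convex set is convex. Any stationary point $(\lambda^*,l^*)$ thus satisfies

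$$f(\lambda,l^*)\le f(\lambda^*,l^*)\le f(\lambda^*,l)\qquad\text{for all }\lambda,l,$$

so its value is $\inf_l\sup_\lambda f$. Appendix C shows that a stationary point exists. ∎

In Ref. [1] one sets $1-r=\gamma(1-q)$, lets $q\to1$, and extremizes the loading at which the leading term of the entropy vanishes. On that line Eq. (6) gives $-2(1-q)g\to D(\gamma,l)$. This prescription therefore also yields (5).

To write $D$ explicitly, note that the outputs $\pm1$ contribute equally by reflection. Measure $Z$ from the apex and divide its second coordinate by $\sqrt\gamma$:

$$(h_0,\theta_0)=\begin{cases}\big(z_1-k,\ (z_2+l)/\sqrt\gamma\big),&\xi=1\quad(\text{weight }a),\\[2pt] \big(z_1,\ (z_2+l+k/b)/\sqrt\gamma\big),&\xi=0\quad(\text{weight }1-a).\end{cases}\tag{8}$$

The cost in (4) becomes the squared Euclidean distance $d^2$ to the wedge. With $\gamma'=\sqrt{\gamma(1-a)}$, the edges point along $(0,1)$ and $(\gamma',-1)$ for $\xi=1$, and along $(\pm\gamma',-1)$ for $\xi=0$. Inside the wedge $d=0$. Outside it, the nearest point is the apex or the foot of the perpendicular on an edge:

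| $\xi$ | nearest point | region | $d^2$ |
|---|---|---|---|
| 1 | vertical edge | $h_0<0<\theta_0$ | $h_0^2$ |
| 1 | apex | $\gamma'h_0<\theta_0<0$ | $h_0^2+\theta_0^2$ |
| 1 | slanted edge | $\theta_0/\gamma'<h_0<-\gamma'\theta_0$ | $(h_0+\gamma'\theta_0)^2/(1+\gamma'^2)$ |
| 0 | apex | $\theta_0>\gamma'\lvert h_0\rvert$ | $h_0^2+\theta_0^2$ |
| 0 | either edge | $-\lvert h_0\rvert/\gamma'<\theta_0<\gamma'\lvert h_0\rvert$ | $(\lvert h_0\rvert+\gamma'\theta_0)^2/(1+\gamma'^2)$ |

Splitting the last row by the sign of $h_0$ gives the six regions and integrands of Ref. [1], and (8) gives their Gaussian weights. Thus (5) is exactly the capacity formula of that paper.

The extremum has a simple meaning. The optimal correction $u$ is unique, so $f$ is differentiable, with $\partial_\lambda f=\mathbb E(u_1^2-u_2^2)$ and $\partial_lf=-2(1-\lambda)\mathbb Eu_2$. At a stationary point,

$$\mathbb Eu_2=0,\qquad \mathbb Eu_1^2=\mathbb Eu_2^2=1/\alpha_{RS}.\tag{9}$$

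Each coupling vector thus supplies a correction of mean square $1/\alpha$, and $\gamma$ shares the work equally between them. For one vector and Gaussian inputs, the same allowance $1/\alpha$ appears in a theorem of Montanari and Zhou [11].

Two known capacities serve as checks. For $a=1$ one has $\theta=L$, and the best choice $L\ge0$ leaves only the half-planes $\pm x_1\ge\kappa$. The proof of the first equality in (5) still applies. It gives Gardner's value $1/\mathbb E(\kappa-z_1)_+^2$, approached as $\gamma\to\infty$.

Next take $a=2/3$ and $\kappa=0$, but change the normalization to $\mathbf K\cdot\mathbf K=9N$, so that $b=\sqrt3$. The wedges are then three equally likely $120^\circ$ sectors, and $(\gamma,l)=(1,0)$ is stationary by symmetry. Each edge contributes $1/4$ to $D$ and the apex contributes $1/3$. The capacity is $2/(5/6)=12/5$, that of the three-state clock perceptron [7]. With equal norms, Ref. [1] finds $2.24$ numerically.

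## IV. Stability of the replica symmetric solution

Stability against replica symmetry breaking is decided by the transverse fluctuations [12]. We write them as

$$\delta Q=(1-q)A^1,\qquad\delta R=(1-r)A^2,$$

where the matrices $A^i$ are symmetric with zero diagonal and zero row sums. The RS solution is stable when the second variation of the exponent $\Phi$ of Appendix A is negative definite on these fluctuations.

Let $\Pi$ be the Hessian of $d^2/2$ in the variables $(h_0,\theta_0)$. By the table it is an orthogonal projector. It is zero inside the wedge, the identity in an apex region, and the projector on the normal in an edge region.

**Theorem 2.** *Let $0<a<1$, $\kappa\ge0$ and $\alpha=\alpha_{RS}$, and let $(\gamma,l)$ be a stationary point in (5). The transverse second variation has the form $\sum_{i,j}C_{ij}\sum_{\nu<\rho}A^i_{\nu\rho}A^j_{\nu\rho}$. At $n=0$, and as $q\to1$ with $1-r=\gamma(1-q)$,*

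$$C\to M-I,\qquad M_{ij}=\alpha_{RS}\,\mathbb E\big[(\Pi_{ij})^2\big].\tag{10}$$

*Hence the RS solution at capacity is stable if the larger eigenvalue of $M$ is below 1, and unstable if it is above 1.*

The proof is in Appendix D.

This is the criterion of Ref. [1]. To leading order, the coefficients $\Delta_q,\Delta_r,\Delta_c$ of that paper are the entries of the positive definite matrix $\Delta_{ij}=t_it_jM_{ij}$. Its $\lambda_\pm$ are the eigenvalues of $\Delta$. Its $\tau_\pm$ are those of $\operatorname{diag}(t_1^{-2},t_2^{-2})-\Delta^{-1}$, which is congruent to $I-M^{-1}$. The two replicon eigenvalues $\lambda_\pm\tau_\mp$ are therefore both negative exactly when $M<I$.

## V. Concluding remarks

The RS capacity of the BEG perceptron follows from the single estimate (6), which uses only the fact that the storage regions are convex wedges. The same argument identifies the extremum as a maximum over $l$ of a minimum over $\gamma$. Any stationary point found numerically therefore gives the correct RS value.

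We have not repeated the numerical evaluations of Ref. [1]. Whether the RS value equals the true capacity where it is stable is a separate question, which neither that paper nor this one settles.

## Appendix A: The replicated volume

Since the patterns are independent, $\langle\!\langle V^n\rangle\!\rangle$ is the average of $\psi^p$ over $n$ independent uniform pairs $(\mathbf J^\nu,\mathbf K^\nu)$. Here $\psi$ is the probability that all replicas store one random pattern.

The variables $\xi_j$ and $\xi_j^2$ are uncorrelated, with means $0$ and $a$ and variances $a$ and $a(1-a)$. Under rule 1, $(x_1^\nu)_\nu$ and $(x_2^\nu)_\nu$ are therefore independent Gaussian vectors. Their covariances are $Q$ and $R$, and their means are $0$ and $aL^\nu/\sqrt{a(1-a)}$.

The overlaps of $n\le N$ independent uniform points on a sphere in $\mathbb R^N$ have the classical density $c_{N,n}(\det Q)^{(N-n-1)/2}$, with $\ln c_{N,n}=O(\ln N)$ at fixed $n$ [13]. To include $L$, adjoin $(1,\dots,1)$ to the vectors $\mathbf K^\nu$. By rotation invariance the same formula holds for these $n+1$ vectors. Their Gram determinant is $\det(R-LL^{\mathsf T}/N)$, which tends to $\det R$.

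Given order parameters thus carry the weight $e^{N\Phi+o(N)}$, with

$$\Phi=\tfrac12\ln\det Q+\tfrac12\ln\det R+\alpha\ln\psi.\tag{A1}$$

Under rule 2, $\det Q=(1-q)^{n-1}(1-q+nq)$, and likewise for $R$. The fields can be realized as $x^\nu=m+(\sqrt{1-q}\,w_1^\nu,\sqrt{1-r}\,w_2^\nu)$ with independent $w^\nu$, so that $\psi=\mathbb EP(m)^n$. The limit of $\Phi/n$ as $n\to0$ is Eq. (2).

## Appendix B: The uniform estimate

Use the norm $\|u\|^2=t_1u_1^2+t_2u_2^2$. Let $y$ be the point of $W_\xi$ nearest to $m$ in this norm, and let $\delta=\delta(m)=\|y-m\|$. By (3),

$$P(m)=\frac{\sqrt{t_1t_2}}{2\pi}\int_{W_\xi}e^{-\|x-m\|^2/2}\,dx .$$

By convexity, $W_\xi$ lies in a half-plane at distance $\delta$ from $m$. The Gaussian tail bound gives $P\le e^{-\delta^2/2}$.

On the other hand, $W_\xi$ contains its own translate with apex $y$. It therefore contains a circular sector at $y$ with angle $\omega$ and Euclidean radius $T^{-1/2}$. This sector has area $\omega/(2T)$, and $\|x-m\|\le\delta+1$ on it. Since $t_1t_2\ge1$, we get $P\ge\frac{\omega}{4\pi T}e^{-(\delta+1)^2/2}$.

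Together the two bounds give

$$\delta(m)\le\sqrt{-2\ln P(m)}\le\delta(m)+1+\sqrt{2\ln(4\pi T/\omega)}.\tag{B1}$$

Because $(1-\sqrt q)^2\le1-q$, and likewise for $r$,

$$|\delta(m)-\delta(Z)|\le\|m-Z\|\le|z|.$$

Finally, $\mathbb E\,\delta(Z)^2=Tf(t_1/T,l)$ and $\mathbb E|z|^2=2$. The triangle inequality in $L^2$ now gives (6). ∎

## Appendix C: Existence of the extremum

Ref. [1] locates the extremum numerically. Here we show that it exists for all $0<a<1$ and $\kappa\ge0$.

Extend $f$ to $0\le\lambda\le1$ by the same formula. It is concave and upper semicontinuous in $\lambda$ on a compact interval, and convex and continuous in $l$. Under these conditions the minimax theorem [14] gives $\max_\lambda\inf_lf=\inf_l\max_\lambda f$. The last infimum is attained, because $f(1/2,l)\to\infty$ as $l\to\pm\infty$. So there is a saddle point $(\lambda^*,l^*)$, with value at least $f(1/2,l^*)>0$. It is stationary provided $\lambda^*\ne0,1$.

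The function $f(0,l)=(1-a)\mathbb E(z_2+l+k/b)_+^2$ has infimum zero. Hence $\lambda^*\neq0$.

At the other end, $f(1,l)=G\equiv a\,\mathbb E(k-z_1)_+^2$. For $0<\lambda<1$, let $u$ and $u'$ be the optimal corrections for the outputs $1$ and $0$ at the same $Z$. Then

$$f(\lambda,l)\ge\lambda G+(1-\lambda)\mathbb ES,\qquad S\equiv au_2^2+(1-a)u_2'^2\ge ab^2(u_2-u_2')^2 .$$

Subtracting the constraint $-x_1+bx_2\le-k$ of $W_0$ from the constraint $x_1+bx_2\ge k$ of $W_1$ gives

$$b(u_2-u_2')\ge2(k-z_1)-u_1-u_1'.$$

As $\lambda\to1$, the first components tend to their admissible values of least modulus: $u_1\to(k-z_1)_+$ and $u_1'\to0$. Therefore $\liminf S\ge a(k-z_1)_+^2$.

This inequality is strict on the event $\{z_1>k,\ Z_2>1\}$, which has positive probability and on which $u_2'\le-1$. Fatou's lemma gives $\liminf\mathbb ES>G$. Thus, for each $l$, $f(\lambda,l)>f(1,l)$ when $\lambda$ is close to 1, and so $\lambda^*\ne1$. ∎

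## Appendix D: RS stability

Since the rows of $A^1$ sum to zero, $Q^{-1}\delta Q=A^1$. The second variation of $\frac12\ln\det Q$ is then $-\frac12\operatorname{tr}(A^1)^2=-\sum_{\nu<\rho}(A^1_{\nu\rho})^2$. The same holds for $R$. These two terms contribute $-I$ to $C$.

Differentiating a Gaussian density with respect to an off-diagonal covariance is the same as differentiating once with respect to each of the two means. The variation therefore acts on $\psi=\mathbb E\prod_\nu P(m^\nu)$, at $m^\nu=m$, as the operator

$$\sum_i t_i^{-1}\sum_{\nu<\rho}A^i_{\nu\rho}\,\partial_i^\nu\partial_i^\rho,\qquad\partial_i^\nu=\partial/\partial m_i^\nu .$$

Fix $z$ and $\xi$. The zero row sums allow us to replace each $\partial_i^\nu$ by $\partial_i^\nu-c_i$, with the constant $c_i=\partial_i\ln P(m)$. At the point $m$,

$$(\partial_i-c_i)P=0,\qquad(\partial_i-c_i)(\partial_j-c_j)P=P\,\partial_i\partial_j\ln P .$$

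Every term in which some replica index occurs only once thus vanishes. The first variation is zero, and in the second only equal pairs $\{\nu,\rho\}$ survive. This gives the form stated in Theorem 2, with

$$C_{ij}=\alpha\frac{\mathbb E[P^n(H_{ij})^2]}{\mathbb EP^n}-\delta_{ij},\qquad H_{ij}=-\frac{\partial_i\partial_j\ln P}{\sqrt{t_it_j}}.$$

At $n=0$ this is $\alpha\,\mathbb E(H_{ij})^2-\delta_{ij}$.

It remains to let $q\to1$ with $1-r=\gamma(1-q)$. In the coordinates $(h_0,\theta_0)$, $H$ is the Hessian of $-(1-q)\ln P$, and it satisfies $0\le H\le I$. The lower bound holds because $P$ is a convolution of log-concave functions and hence log-concave [15]. The upper bound holds because $I-H$ is the covariance of $w$ conditioned on the event in (3).

By (B1), $-(1-q)\ln P$ tends locally uniformly to $d^2/2$, which is continuously differentiable and piecewise quadratic. Hence $H\to\Pi$ as distributions and, $H$ being bounded, against every integrable test function. The density of $m$ tends in $L^1$ to that of $Z$, so we may evaluate $H$ at $Z$.

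Weak convergence to an extreme point is strong, a known principle [16] that here takes one line. Since $H^2\le H$ and $\Pi^2=\Pi$,

$$\mathbb E\operatorname{tr}(H-\Pi)^2\le\mathbb E\operatorname{tr}\big[(H-\Pi)(I-2\Pi)\big]\to0 .$$

Thus $\mathbb E(H_{ij})^2\to\mathbb E(\Pi_{ij})^2$, which proves (10). ∎
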